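# The Complexity of Maximum Expected Utility Decoding with Sliding-Window Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to predict a segmentation that minimizes an expected sliding-window loss, such as the $P_k$-score or WindowDiff. Both are easy to evaluate in expectation, and $P_k$ is easy to decode. We show that WindowDiff decoding is NP-hard even for independent labels. Under the Strong Exponential Time Hypothesis, the base 2 in the obvious $O(2^k n)$ algorithm for windows of width $k$ is optimal. This is one case of a dichotomy: a monotone penalty on the difference between window counts can be decoded in polynomial time if it is convex, and obeys the same lower bounds otherwise. We also give nearly matching bounds for the losses between $P_k$ and WindowDiff, and an approximation scheme.

## 1 Introduction

### 1.1 Motivation and Scope

Jansche (2007) treats two tasks for probabilistic binary sequence labeling: evaluating the expected utility of a hypothesis, and finding the best hypothesis, or *decoding*. His evaluation method expresses the utility as a finite automaton. It covers the F-score and also the sliding-window $P_k$-score of text segmentation (Beeferman et al., 1999) and its generalizations. His decoder, which assumes independent labels, covers only the F-score.

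We ask which sliding-window scores can be decoded under the same assumption. The main case is WindowDiff (Pevzner and Hearst, 2002), the standard refinement of $P_k$. Its automaton remembers the last $k$ labels, although the loss looks only at their sum. Since $k$ is customarily half the average segment length, it cannot be treated as a small constant. Evaluation can dispense with this exponential memory, and one might expect the same of decoding.

We show that decoding cannot, under standard complexity assumptions. A few uncertain labels, never more than two in a window, can make an optimal hypothesis carry out a nondeterministic computation that uses all but a constant number of the window's $k$ bits. We also determine exactly which penalties allow this.

### 1.2 Background and Notation

A segmentation is a string in $\{0,1\}^n$ whose ones mark boundaries. We write $z$ for the hypothesis and $y$ for the true segmentation. The *windows* of width $k\le n$ are $W_j=\{j+1,\dots,j+k\}$ for $0\le j\le n-k$. The *count* of $z$ in $W$ is $z(W)=\sum_{i\in W}z_i$.

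A *penalty* is a function $g:\mathbb Z\to\mathbb Q$ such that:

1. $g(0)=0$, $g(1)>0$ and $g(-1)>0$;
2. $g(d)\le g(d+1)$ and $g(-d)\le g(-d-1)$ for all $d\ge0$;
3. $g(d)$ is computable in time polynomial in $|d|$.

It is *convex* if $g(d-1)+g(d+1)\ge 2g(d)$ for all $d$. The associated loss is

$$L_g(z,y)=\sum_{j=0}^{n-k} g\big(z(W_j)-y(W_j)\big). \tag{1}$$

We omit the usual division by the number of windows. WindowDiff is the case $g(d)=\min(|d|,1)$. The variant $g(d)=|d|$ is also in use, sometimes alongside it (Tian et al., 2026).

The $P_k$-score asks only whether a count is positive. To connect it with WindowDiff, define for a *cap* $\tau\ge1$

$$L^{(\tau)}(z,y)=\#\{j : \min(z(W_j),\tau)\ne\min(y(W_j),\tau)\}. \tag{2}$$

Then $L^{(1)}$ is $P_k$ and $L^{(k)}$ is WindowDiff.

### 1.3 Expected Window Loss

By linearity of expectation,

$$\mathrm E[L_g(z,\cdot)]=\sum_j f_j\big(z(W_j)\big),\qquad f_j(\nu)=\mathrm E\big[g(\nu-y(W_j))\big]. \tag{3}$$

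The loss (2) decomposes in the same way. The *window costs* $f_j$ depend only on the distributions of the counts $y(W_j)$. For independent labels, or a Markov chain of fixed order, a forward recursion computes these distributions in polynomial time. Evaluation is therefore easy for every $k$.

For independent labels we write $p_i=\Pr(y_i=1)$, and call label $i$ *uncertain* if $0<p_i<1$.

## 2 Minimum Expected Window Loss Inference

### 2.1 Problem Statement

Given the model and the width $k$, the decoder must find a $z\in\{0,1\}^n$ of minimum expected loss. The upper bounds in this section apply to any model once its window costs are tabulated. All our lower bounds use independent labels.

The Strong Exponential Time Hypothesis (SETH; Impagliazzo and Paturi, 2001) states that for every $\varepsilon>0$ there is a $q$ such that satisfiability of $q$-CNF formulas in $N$ variables cannot be decided in time $O((2-\varepsilon)^N)$.

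**Theorem 1.** *Fix a penalty $g$.*

*(a) If $g$ is convex, then $L_g$ can be decoded in polynomial time.*

*(b) If $g$ is not convex, then decoding $L_g$ is NP-hard. It can be done with $O(2^kn)$ operations, but under SETH not in time $(2-\varepsilon)^kn^{O(1)}$ for any $\varepsilon>0$.*

*The lower bounds hold for independent labels whose probabilities take four fixed values, with at most two uncertain labels in any window. For WindowDiff the values are $0,\frac12,\frac35,1$.*

The second theorem describes the passage from $P_k$ to WindowDiff.

**Theorem 2.** *The loss $L^{(\tau)}$ can be decoded with $O(n(k+1)^\tau)$ operations. For independent labels, decoding is W[2]-hard with parameter $\tau$. Under SETH, for every $B\ge1$ there is a constant $C_B$ such that no fixed $\tau\ge C_B$ admits a decoder running in time $O(n^Bk^{\tau-C_B})$.*

Thus the exponent of $k$ is optimal up to an additive constant. The upper bounds use standard methods, and we give them first.

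### 2.2 Decoding with the Window Automaton

Algorithm 1 finds a shortest path through an automaton that reads $z$. Its state is the set of the $\tau$ most recent boundaries among the last $k$ positions, or all of them if there are fewer. The size of the state is the capped count, which determines the cost of the current window.

**Algorithm 1** Decoding with Cap $\tau$.

```
 1: Input: n, k, τ, window costs f_0, ..., f_{n-k}
 2: V ← {∅ ↦ 0}
 3: for i ← 1 to n do
 4:     V' ← empty map with default value ∞
 5:     for (S, v) in V and z_i in {0, 1} do
 6:         S' ← S \ {i - k}, with i added if z_i = 1
 7:         if |S'| > τ then remove the smallest element of S'
 8:         v' ← v + f_{i-k}(|S'|) if i ≥ k, else v
 9:         if v' < V'[S'] then V'[S'] ← v', storing a back pointer
10:     V ← V'
11: return the string traced back from the smallest entry of V
```

A boundary discarded in line 7 is never needed again, since it leaves the window before the retained ones do. There are at most $\sum_{t\le\tau}\binom kt\le\min\{(k+1)^\tau,2^k\}$ states at each position. Taking $\tau=1$ decodes $P_k$ with $O(nk)$ operations, and taking $\tau=k$ decodes any $L_g$ with $O(2^kn)$.

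### 2.3 Convex Penalties

If $g$ is convex, so is every $f_j$. Consider the linear program

$$\min\sum_j\sum_{\nu=1}^k\big(f_j(\nu)-f_j(\nu-1)\big)t_{j\nu}\quad\text{subject to}\quad z(W_j)=\sum_{\nu=1}^k t_{j\nu}\ \text{ for all } j,$$

with all variables $z_i,t_{j\nu}$ in $[0,1]$. Its constraint matrix is an interval matrix with negated unit columns appended. It is therefore totally unimodular, and an integral optimum can be found in polynomial time.

For integral $z$, convexity makes it optimal to set the first $z(W_j)$ variables $t_{j\nu}$ to one. The objective then equals (3) minus the constant $\sum_jf_j(0)$. This proves Theorem 1(a). It is the usual argument for separable convex objectives; see Hochbaum and Shanthikumar (1990).

## 3 Computing with Windows

### 3.1 Problem Statement

We reduce from a problem about straight-line programs. A program acts on a register $x\in\{0,1\}^m$, initially zero, through four instructions:

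1. $\mathsf{up}(i)$ requires $x_i=0$ and sets it to 1;
2. $\mathsf{down}(i)$ requires $x_i=1$ and sets it to 0;
3. $\mathsf{mix}(i)$ nondeterministically exchanges $x_i$ and $x_{i+1}$ or does nothing;
4. $\mathsf{eq}(i)$ requires $x_i=x_{i+1}$.

The program is *feasible* if some run meets all the requirements.

The *weight* $|x|$ of a binary vector is its number of ones. At each point of a program the weight is the same in all runs, namely the number of preceding $\mathsf{up}$ instructions minus the number of preceding $\mathsf{down}$ instructions. We assume that this number stays in $[0,m]$, since otherwise the program can be replaced by a trivial infeasible one. The next result is proved in Appendix A.

**Theorem 3.** *Given a CNF formula in $N$ variables and an integer $0\le a\le N$, one can construct in polynomial time a program that is feasible if and only if the formula has a satisfying assignment of weight $a$. The program uses $N+O(1)$ cells, and its weight never exceeds $a+O(1)$.*

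Fix a nonconvex penalty $g$ and an integer $d$ with

$$g(d-1)+g(d+1)<2g(d). \tag{4}$$

Necessarily $d\ne0$. Complementing both $z$ and $y$ replaces $g(\cdot)$ by $g(-\,\cdot)$, so we may assume $d\ge1$. Our task is to turn a program into a probability vector whose best hypotheses trace its successful runs.

### 3.2 Optimal Counts

The *regret* of $z$ in window $W_j$ is $f_j(z(W_j))-\min_\nu f_j(\nu)$. The window is *satisfied* if its regret is zero. Minimizing expected loss is equivalent to minimizing total regret. Put

$$\lambda=g(1),\qquad \mu=g(-1),\qquad \theta=\frac{\lambda}{\lambda+\mu},\qquad \eta=\frac{3\lambda}{3\lambda+2\mu}.$$

**Lemma 4.** *Suppose a window has $h$ labels of probability 1, and uncertain labels as in the table. Then its optimal counts are as shown, and every other count has regret at least a constant $\gamma>0$ that depends only on $g$.*

| Uncertain probabilities | none | $\theta$ | $\eta$ | $\theta,\theta$ | $\eta,\eta$ |
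|---|---|---|---|---|---|
| Optimal counts | $h$ | $h,\ h+1$ | $h+1$ | $h+1$ | $h+1$ |

*Proof.* By translation assume $h=0$. Let $X$ be the sum of the $t\le2$ uncertain labels, each of probability $p$, and let $f(\nu)=\mathrm E[g(\nu-X)]$. Monotonicity of $g$ gives

$$f(\nu)\ge f(0)+\mu\Pr(X=0)\quad(\nu<0),\qquad f(\nu)\ge f(t)+\lambda\Pr(X=t)\quad(\nu>t).$$

This settles $t=0$ and leaves finitely many comparisons. The ratio $p\mu/((1-p)\lambda)$ is $1$ for $p=\theta$ and $3/2$ for $p=\eta$.

For $t=1$ we have $f(0)=p\mu$ and $f(1)=(1-p)\lambda$, which gives the claim. For $t=2$ we have $f(1)=(1-p)^2\lambda+p^2\mu$, and

$$f(0)-f(1)\ge(1-p)\big(2p\mu-(1-p)\lambda\big)>0,$$
$$f(2)-f(1)\ge p\big(2(1-p)\lambda-p\mu\big)>0.\qquad\square$$

### 3.3 Three Row Constructions

Write both $p$ and $z$ in rows of length $k$. The first row is itself a window. Each later row *owns* the $k$ windows that end in it. If $u,u'$ are consecutive rows of $z$, the window ending in column $c$ of $u'$ has count

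$$\nu_c=|u|+\sum_{i\le c}(u'_i-u_i). \tag{5}$$

We call this the window at *cut* $c$. It takes the columns up to $c$ from the new row and the others from the old row. By (5), $u$ and the counts $\nu_1,\dots,\nu_k$ determine $u'$.

We build $p$ by appending groups of rows, each group ending in a binary row. The latest such row is the *reference* $v$. The corresponding row $u$ of $z$ will hold the register. It is *balanced* if $|u|=|v|$, that is, if the window formed by that row is satisfied. Note that $u$ need not equal $v$. In the following three constructions, $u$ is assumed balanced.

**Rewrite.** Append any binary row $v'$. By (5), its windows are all satisfied if and only if $u'-u=v'-v$.

**Silent move.** To exchange unequal entries in columns $i,i+1$ of the reference, keep all other columns fixed and let these two run through the rows

$$(1,0),\ (\eta,\eta),\ (0,1)\qquad\text{or}\qquad(0,1),\ (0,\eta),\ (\eta,0),\ (1,0).$$

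The first pair in each list belongs to the current reference. In these two columns, every new window sees one of $(1,0)$, $(0,1)$, $(\eta,0)$, $(0,\eta)$, $(\eta,\eta)$. By Lemma 4 its only optimal count is $|v|$. Hence the new windows are all satisfied if and only if every new row of $z$ equals $u$.

With $O(k^2)$ silent moves we can change the reference to any binary row of the same weight while the register stands still.

**Optional exchange.** If the reference has $(1,0)$ in columns $i,i+1$, let those columns run through

$$(1,0),\ (\theta,\theta),\ (1,0).$$

At cuts other than $i$, the only optimal count is $|v|$. At cut $i$, the first new window sees $(\theta,0)$ and accepts $|v|-1$ or $|v|$. The second sees $(1,\theta)$ and accepts $|v|$ or $|v|+1$. So a hypothesis that satisfies all these windows may first change $10$ to $01$ in the two columns, may then change $01$ to $10$, and can do nothing else. The net effect is $\mathsf{mix}(i)$.

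These constructions implement three instructions at zero regret. For $\mathsf{up}(i)$, silently arrange $v_i=0$ and rewrite it to 1. For $\mathsf{down}(i)$, do the reverse. For $\mathsf{mix}(i)$, silently arrange $(1,0)$ and append an optional exchange. The arrangements are possible whenever the reference contains both a zero and a one. In each case the resulting row of $z$ is balanced.

### 3.4 The Equality Test

Only $\mathsf{eq}$ uses nonconvexity. The idea is to move a block of $d+1$ ones in the reference, and later a block of $d+1$ zeros. The hypothesis can follow these moves only with the two tested bits. If they contain $s$ ones, it falls short by $d+1-s$ in the first move and by $d-1+s$ in the second. By (4), the case $s=1$ is the most expensive.

Let $b=d+1\ge2$. For a distance $w\ge b$ and $s\in\{0,1,2\}$, define

$$\delta_c=\min(c,\,b,\,b+w-c)\quad(1\le c<b+w),\qquad \Phi(s)=\sum_{c=1}^{b+w-1} g\big((\delta_c-s)_+\big),$$

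where $x_+=\max(x,0)$. Then $\Phi(s)$ is $(w-b+1)\,g(b-s)$ plus a term independent of $w$. By (4) we can fix $w$ so large that

$$K:=\Phi(0)+\Phi(2)<2\Phi(1). \tag{6}$$

Fix an integer $D$ with $D\gamma>K$. For WindowDiff one can take $b=2$, $w=4$, $K=5$, $\gamma=3/25$ and $D=42$.

The test acts on a *zone* of $Z=2D+b+w$ consecutive columns. The zone consists of a *core* of $b+w$ columns, with a *margin* of $D$ columns on each side. The test appends rows as follows.

0. Silently give the reference the pattern $0^D\,1^b0^w\,0^D$ on the zone.
1. Rewrite the zone to $0^D\,0^w1^b\,0^D$.
2. Apply $\mathsf{up}$ to every zone column except the last two of the core. Then silently give the reference the pattern $1^D\,1^w0^b\,1^D$ on the zone.
3. Rewrite the zone to $1^D\,0^b1^w\,1^D$.
4. Apply $\mathsf{down}$ to every zone column except the first two of the core.

If the reference initially has weight $h$, the patterns in steps 0 and 2 leave $h-b$ and $h+b-2$ ones outside the zone. They can be arranged provided that

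$$b\le h\le k-Z-b+2. \tag{7}$$

Under (7) the weight stays in $[b,k-b]$, so the $\mathsf{up}$ and $\mathsf{down}$ constructions are available as well.

**Lemma 5.** *Every hypothesis has total regret at least $K$ in the windows owned by the rows of an equality test.*

*Suppose further that its row $u$ just before the test is balanced and reads $0^D\,xx'\,0^{b+w-2}\,0^D$ on the zone. Then $u$ has a continuation with regret exactly $K$ if and only if $x=x'$, and every such continuation ends with the row $u$.*

*Proof.* Consider any hypothesis whose regret in the test is at most $K$. Since $D\gamma>K$, each margin contains a column whose cut is satisfied in every row of the test. Call these columns $\ell$ and $\rho$, and let $I=\{\ell+1,\dots,\rho\}$. This interval contains the core and lies within the zone.

By (5), $\nu_\rho-\nu_\ell$ is the change in the number of ones that $z$ has in $I$. Both windows are satisfied, so this number is unchanged by silent moves, and in a rewrite it changes exactly as it does for the reference. Let $s$ be its value before step 1. It is still $s$ after step 1, and it is $s+|I|-2$ before and after step 3. Hence $s\in\{0,1,2\}$, and $z$ has exactly $2-s$ zeros in $I$ before and after step 3.

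Number the cuts in the interior of the core by $c=1,\dots,b+w-1$. Let $I_c$ be the part of $I$ up to and including the $c$th core column. In both step 1 and step 3, the number of reference ones in $I_c$ decreases by $\delta_c$.

Let $r,r'$ be the rows of $z$ before and after the step in question. Its windows contain no uncertain labels, and the one at cut $\ell$ is satisfied. So at the $c$th interior cut, the hypothesis count minus the true count is

$$e_c=\delta_c+\sum_{i\in I_c}(r'_i-r_i), \tag{8}$$

and the regret there is $g(e_c)$.

In step 1 the sum in (8) is at least $-s$, because $r$ has only $s$ ones in $I$. In step 3 it is at least $-(2-s)$, because $r'$ has only $2-s$ zeros in $I$. Since $g$ is nonnegative, and nondecreasing on the nonnegative integers, these windows have total regret at least

$$\Phi(s)+\Phi(2-s).$$

By (6) this equals $K$ for $s\in\{0,2\}$ and exceeds $K$ for $s=1$. This proves the first assertion. It also shows that regret exactly $K$ forces $s\in\{0,2\}$ and forces every other window of the test to be satisfied.

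Now let $u$ be as in the statement and suppose the regret is $K$. Step 0 leaves $u$ unchanged, so $s=x+x'$ and hence $x=x'$. By (5), no column outside the zone ever changes. After step 4 the zone is zero except possibly in the first two core columns. The final row is balanced, so these two columns contain $s$ ones, and the final row is $u$.

Conversely, let $x=x'$. Let $z$ follow steps 0, 2 and 4 at zero regret. In step 1 let it carry the pair $xx$ to the last two core columns, and in step 3 carry it back.

If $x=1$, the sum in (8) is $-\min(\delta_c,2)$ in step 1. It is $0$ in step 3, where the zone is all ones. If $x=0$, it is $0$ in step 1 and $-\min(\delta_c,2)$ in step 3. All other windows are satisfied, so in both cases the regret is $\Phi(2)+\Phi(0)=K$. $\square$

### 3.5 Proof of the Lower Bounds

Take a program on $m$ cells with $Q$ equality instructions. Add $Z-2$ spare cells holding zero, and $2b$ padding cells, of which $b$ are set to one at the outset. This gives

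$$k=m+Z-2+2b=m+O(1)$$

cells. A known zero can be moved past a neighbor by a $\mathsf{mix}$, followed by $\mathsf{up}$ and $\mathsf{down}$ at its new position. Before each $\mathsf{eq}$, move the spare zeros in this way so that they surround the tested pair as Lemma 5 requires. Afterwards move them back. The padding guarantees (7). It also guarantees that, once it is set, the reference contains both symbols.

Start $p$ with a row of zeros and append the construction for each instruction. The initial $\mathsf{up}$ instructions need no silent moves. The length $n$ is polynomial in the size of the program. All probabilities lie in $\{0,\theta,\eta,1\}$, and no window has more than two uncertain labels.

Different tests own disjoint sets of windows. The first part of Lemma 5 makes no assumption on the hypothesis, so every $z$ has total regret at least $QK$. Equality holds if and only if each test has regret exactly $K$ and every window outside the tests is satisfied.

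In that case the first row of $z$ is zero. By induction over the instructions, using Section 3.3 and the second part of Lemma 5, the rows of $z$ between instructions form a successful run. Conversely, each successful run gives a hypothesis of regret $QK$. Therefore

$$\min_z\mathrm E[L_g(z,\cdot)]\le QK+\sum_j\min_\nu f_j(\nu)\quad\Longleftrightarrow\quad\text{the program is feasible}. \tag{9}$$

*Proof of Theorem 1(b).* Deciding whether a CNF formula has a satisfying assignment of weight $a$ is NP-hard. Indeed, it includes Dominating Set, with one variable per vertex and one clause per closed neighborhood. Theorem 3 and (9) reduce this problem to decoding with $k=N+O(1)$.

Trying all $a\in\{0,\dots,N\}$ decides satisfiability. A decoder running in time $(2-\varepsilon)^kn^{O(1)}$ would thus decide CNF satisfiability in time $(2-\varepsilon)^N$ times a polynomial in the formula size, contradicting SETH. $\square$

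*Proof of the lower bounds in Theorem 2.* We use two known facts about finding a dominating set of size $a$ in a graph on $N$ vertices. The problem is W[2]-hard with parameter $a$ (Downey and Fellows, 1995). Under SETH, it has no $O(N^{a-\varepsilon})$ algorithm for any fixed $a\ge3$ and $\varepsilon>0$ (Pătraşcu and Williams, 2010).

Apply the WindowDiff reduction to such an instance. We obtain $k=N+O(1)$ and $n=O(N^{C})$ for an absolute constant $C$. Each row of $p$ has at most $a+O(1)$ nonzero entries, and consecutive rows differ in $O(1)$ columns. Hence there is an absolute constant $C'$ such that $y(W_j)<a+C'$ with probability one, for every $j$.

For $\tau=a+C'$, the loss $L^{(\tau)}$ therefore equals WindowDiff with probability one, for every hypothesis. This proves W[2]-hardness. Finally take $C_B=BC+C'+3$. A decoder of the excluded kind would solve Dominating Set for $a=\tau-C'\ge3$ in time $O(N^{a-3})$. $\square$

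### 3.6 Further Properties of the WindowDiff Instances

Two natural tightenings of the restrictions in Theorem 1 make WindowDiff decoding trivial. If each window has at most one uncertain label, thresholding at $1/2$ satisfies every window. If all probabilities lie in $\{0,\frac12,1\}$, copy the certain labels and set every second uncertain label to one. A window with $t$ uncertain labels then receives $\lfloor t/2\rfloor$ or $\lceil t/2\rceil$ of them, and both numbers are modes of the binomial distribution.

The hardness does not rely on probabilities that are exactly 0 or 1. In our instances every expected loss is a multiple of $1/100$. Changing each $p_i$ by at most $1/(300n^2)$ changes every expected loss by at most $1/300$, which preserves a gap in (9).

Nor does it rely on an unusual window width. At the end of the simulation, use $\mathsf{mix}$ instructions to let the ones gather on the left, do the same silently with the reference, and rewrite to the zero row. Every row other than the first and last has probability sum at least one, so $n\le2k(1+\sum_ip_i)$. We can now append positions of probability zero, at no regret, until $k$ is half of $n/(1+\sum_ip_i)$ up to rounding. This is the customary choice.

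## 4 Faster Restricted and Inexact Decoding

Our hard instances have many boundaries in some windows. When boundaries are sparse throughout, exact decoding is polynomial.

**Theorem 6.** *Suppose the labels are independent and every window has expected count at most an integer $M$. Then WindowDiff can be decoded with $O(n(k+1)^{2M})$ operations, given the window costs.*

*Proof.* A sum of independent Bernoulli variables is unimodal, with a mode at the floor or ceiling of its mean (Darroch, 1964). So $f_j(\nu)=1-\Pr(y(W_j)=\nu)$ is nondecreasing for $\nu\ge M$.

Take an optimal $z$ with the fewest boundaries, and suppose that some window contains $2M+1$ of them. Any window containing the middle one also contains the $M$ on its left or the $M$ on its right. Deleting the middle boundary therefore increases no window cost, a contradiction. It follows that Algorithm 1, run with $\tau=k$, may discard all states with more than $2M$ elements. $\square$

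Without sparsity we can approximate, by cutting the instance into strips in the manner of Baker (1994).

**Theorem 7.** *For any model and $0<\varepsilon\le1$, a hypothesis whose expected WindowDiff loss is within $\varepsilon(n-k+1)$ of the minimum can be found with $n(k+1)^{O(1/\varepsilon)}$ operations, given the window costs. Unless P = NP, this cannot be done in time polynomial in $n$ and $1/\varepsilon$, even for independent labels.*

*Proof.* Let $R=\lceil1/\varepsilon\rceil$ and split the positions into blocks of $Rk$. Ignore the windows that meet two blocks. They are the last $k-1$ in each period of $Rk$ windows, so they make up at most a $1/R$ fraction. Each has cost in $[0,1]$, so it suffices to solve each block exactly.

Write a block as $R$ rows, padding the last block with forced zeros and windows of cost zero. Enumerate the $(k+1)^R$ vectors of row weights. For each, sweep the columns from left to right, keeping the $R$ partial row sums as the state. There are at most $(k+1)^R$ states, each with $2^R$ transitions. By (5), the state and the row weights determine all counts at the current cut. A shortest path that ends at the chosen row weights solves this case, and the best case solves the block.

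For the last assertion, any $\varepsilon<1/(100n)$ yields an exact optimum on the instances of Section 3.5. $\square$

## 5 Conclusion and Related Work

We have classified the decoding problem for all monotone penalties on differences of window counts. Convex penalties can be decoded in polynomial time. For all others the window automaton is optimal under SETH, in the sense that the base of its exponential running time cannot be lowered, even for independent labels. WindowDiff lies on the hard side, while two close relatives, $P_k$ and the absolute count difference, are easy.

The closest work is Jansche (2007), who evaluates expected sliding-window scores but does not decode them. We know of no earlier complexity result for decoding WindowDiff. For the F-score with independent labels, an optimal hypothesis consists of the most probable labels (Lewis, 1995; Jansche, 2007), and Ye et al. (2012) give a quadratic-time decoder. Natarajan et al. (2015) extend polynomial-time decoding to all confusion-matrix scores that are monotone in the true positives. Waegeman et al. (2014) remove the independence assumption for the F-score. Theorem 1 shows that independence does not bring tractability for window losses.

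The hardness results of Casacuberta and de la Higuera (2000), Chierichetti et al. (2010) and Nánási et al. (2012) concern distributions with hidden states or dependent labels. Here the difficulty comes entirely from the overlap between windows. Lember and Koloydenko (2010) and Yau and Holmes (2013) decode hidden Markov models by dynamic programming under other local losses, defined on blocks of labels or on transitions.

Several of our ingredients are borrowed. Computing with weight-preserving operations and complementary pairs of bits is in the spirit of conservative logic (Fredkin and Toffoli, 1982). Carrying a whole truth assignment through the states of a dynamic program, to obtain a tight bound under SETH, follows Lokshtanov et al. (2011). The new step is the realization of such a computation by window counts of independent labels, through silent moves and the equality test.

## Appendix A Proof of Theorem 3

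The main obstacle is that $\mathsf{mix}$ only permits an exchange and does not force one. We build a forced exchange through a sequence of subroutines. Each acts on a *data word* at the left end of the register, with the remaining cells holding spare zeros. The length of the word is known in advance at every point, so each subroutine is a fixed instruction sequence. We write $\bar r=1-r$.

**Constants.** The sequence $\mathsf{up}(i),\mathsf{down}(i)$ tests for zero, and the reverse sequence tests for one. A cell with known content is moved past a neighbor by a $\mathsf{mix}$ followed by a test at its new position. By fetching and returning spare zeros, we can therefore insert either constant anywhere in the word. We can also delete any cell, subject to the requirement that it hold a prescribed value.

**Shuffles.** On an interval of $t$ cells, $t$ passes of adjacent $\mathsf{mix}$ instructions can produce every permutation of its contents, as in bubble sort, and nothing else.

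**Pairs.** Inserting $01$ and mixing creates a pair $r\bar r$, with $r$ chosen nondeterministically. An adjacent complementary pair is removed by mixing it and then deleting a zero and a one.

**Copies.** Insert a pair next to a bit $r$, and apply $\mathsf{eq}$ to $r$ and its new neighbor. Depending on the side, this performs

$$r\mapsto\bar r\,r\,r\qquad\text{or}\qquad r\mapsto r\,r\,\bar r.$$

The first operation produces a word ending in $rr$. The second, followed by the first on the last cell, produces a word ending in $\bar r\bar r$. The mirror images produce words beginning with $rr$ or $\bar r\bar r$. All these operations are undone by removing the inserted pairs in reverse order.

**Constraints on three cells.** We show how to forbid a pattern $(\sigma_1,\sigma_2,\sigma_3)$ on three consecutive bits $r,s,t$, leaving them unchanged otherwise. Put

$$r'=r\oplus\sigma_1\oplus\sigma_2,\qquad t'=t\oplus\sigma_3\oplus\sigma_2.$$

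The pattern occurs exactly when $r'=s=t'=\sigma_2$. Use copies to obtain the five consecutive cells

$$r'\ r'\ s\ t'\ t'.$$

Shuffle the middle three and test that the first of them equals $\bar\sigma_2$. This can succeed exactly when the forbidden pattern is absent.

Shuffle the middle three again, and apply $\mathsf{eq}$ to the first two and to the last two of the five cells. These tests can be passed by undoing the first shuffle. Any run that passes them has restored the second and fourth cells. It has then also restored the third, because shuffles preserve weight. Finally undo the copies.

By forbidding patterns one at a time, we can impose any relation on three consecutive bits.

**Forced exchange.** Given adjacent bits $r\,s$, insert a pair to obtain $r\,s\,t\,\bar t$. Impose $t=\bar r$ as a relation on the first three cells. Shuffle these three, and delete the first two as a zero and a one. The three cells held $r,s,\bar r$, so this is always possible and the remaining cell holds $s$. The result is $s\,\bar t=s\,r$.

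We can now impose any relation on any three cells, by bringing them together with forced exchanges and returning them afterwards.

**The formula.** Insert $1^a0^{N-a}$ and shuffle it. This chooses an arbitrary assignment of weight $a$.

For each clause $\ell_1\vee\dots\vee\ell_q$, insert a pair $r_0\bar r_0=01$. For $i=1,\dots,q$, insert a pair $r_i\bar r_i$, impose $r_i=r_{i-1}\vee\ell_i$, and remove the pair $r_{i-1}\bar r_{i-1}$. Then test $r_q=1$ and remove the last pair. This leaves the assignment unchanged and can succeed exactly when the clause is satisfied.

The program is therefore feasible if and only if some assignment of weight $a$ satisfies every clause. The subroutines have polynomial length and are nested to constant depth. Apart from the assignment, only a bounded number of inserted cells are present at any time. Hence $N+O(1)$ cells suffice, and the weight is at most $a+O(1)$. $\square$
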